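# Decay factors and Mahler measure: the limits of injectivity for gap-weighted string kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** The gap-weighted string kernel with features of length at most two is known to be injective when its decay factor $\lambda\in(0,1)$ is transcendental or rational. We prove that it fails to be injective exactly when a non-zero polynomial with coefficients $0,\pm1$ vanishes at both $\lambda$ and $1/\lambda$. These values are dense in $[1/2,1]$, and they are precisely the values at which the standard language of cross-serial dependencies is not planar. Using all features of length at most $k$ restores injectivity once $k\ge 2+3/(1-\lambda)$, but $k=5$ is not always enough. A single $k$ works for all $\lambda\in(0,1)$ if and only if the multiplicity with which such a polynomial can vanish at both points is bounded. Finally, we show that the growth exponent of the largest set of binary strings with a common image tends to zero with $k$, uniformly in $\lambda\in(0,1)$, if and only if Lehmer's conjecture holds for real algebraic numbers.

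**Keywords** Kernel methods · Grammatical inference · Mahler measure

## 1 Introduction

A learner that uses a string kernel sees a string only through its image in a feature space. If a grammatical string and an ungrammatical one have the same image, no amount of data will tell them apart. Injectivity of the feature map is therefore a basic question for grammatical inference with kernels.

Clark et al. (2011) represent languages as hyperplanes in such a space. They observe that subsequence counts of bounded length do not determine a string, and they repair this by weighting each subsequence with a power of a decay factor $\lambda$. Their **gapWeighted**+ kernel, which uses subsequences of length one and two, is injective when $\lambda$ is transcendental. They also report a proof for non-integral rational values (Clark and Watkins 2008). One might expect every $\lambda\in(0,1)$ to work.

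This is not so. If $\lambda=0.5806\ldots$ is the smaller real root of $1-z-z^2-z^3+z^4$, then the strings $abbbabaaab$ and $baaababbba$ have the same image. Our first result (Theorem 8) identifies all the values at which such a collision occurs. There are none in $(0,1/2]$, and they are dense in $[1/2,1]$. At exactly these values the hyperplane learner fails on the language of Swiss German cross-serial dependencies that motivated it (Theorem 20).

A natural remedy is to use all subsequences of length at most $k$. We call $k$ the *order* of the kernel. For unweighted counts no order suffices. We show that for every $\lambda\in(0,1)$, with no arithmetic hypothesis, any order of at least $2+3/(1-\lambda)$ suffices. We also express the worst-case order exactly in terms of multiple zeros of polynomials (Theorem 13), and deduce that order five can fail.

Lastly we ask how much information the kernel can lose. Here there are only two possibilities (Theorem 19). Either the loss per symbol decreases exponentially with the order, uniformly in $\lambda\in(0,1)$, or at every order there are decay factors for which it is almost total. The first alternative holds if and only if Lehmer's conjecture is true for real algebraic numbers.

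### 1.1 Techniques

The features of a string determine some simpler quantities, in which a subsequence is weighted by its distance from one end of the string. These *boundary features* control all collisions: if $u$ and $v$ have the same length and boundary features, then $uv$ and $vu$ have the same image.

Suitable sums of boundary features are derivatives of a polynomial with coefficients $0$ and $1$. A collision therefore produces multiple zeros at $\lambda$ and $1/\lambda$. For the converse we build strings from two blocks that act on the boundary features by the same linear map. This turns the non-linear conditions for a collision into the vanishing of a polynomial at a matrix with a single eigenvalue. To bound the number of strings with a given image, we divide the corresponding polynomials by a Blaschke product, which preserves their norms but magnifies the first coefficient in which they differ.

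### 1.2 Previous work

The gap-weighted kernel is due to Lodhi et al. (2002). The two results quoted above are the closest earlier work, and we know of no previous characterisation of its injective decay factors.

The unweighted case $\lambda=1$ is the problem of reconstructing a string from its subsequences. Krasikov and Roditty (1997) connected that problem with multiple zeros at $1$, and Proposition 6 is a weighted version of their idea. The comparison of $uv$ with $vu$, and the Thue–Morse blocks used in Proposition 7, also come from that subject (see Manvel et al. 1991).

Breuillard and Varjú (2020) bounded the entropy of the sums $\sum\pm\lambda^i$ in terms of Mahler measure, and so proved that Lehmer's conjecture is equivalent to a growth conjecture for linear groups. Their work is the model for Sect. 4, where we need a worst-case bound that takes multiplicities into account.

### 1.3 Outline

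Section 2 defines the kernels and recalls some facts about polynomials. Section 3 treats injectivity, and Sect. 4 the number of strings that share an image. Section 5 gives the consequence for learning, and Sect. 6 describes what remains open.

## 2 Preliminaries

The alphabet $\Sigma$ is finite and has at least two letters, among them $a$ and $b$. We write $\epsilon$ for the empty string and $w^R$ for the reversal of $w$. An *occurrence* of $x\in\Sigma^r$ in $w\in\Sigma^n$ is a tuple $\mathbf i=(i_1<\dots<i_r)$ with $w_{i_1}\cdots w_{i_r}=x$. The number of occurrences is $N_x(w)$, with $N_\epsilon(w)=1$.

### 2.1 Kernels

**Definition 1** For a non-empty string $x$ of length $r$, let
$$\phi_x(w)=\sum_{\mathbf i}\lambda^{\,i_r-i_1+1},$$
summed over the occurrences of $x$ in $w$. The *gap-weighted feature map of order $k$* is $\Phi_{k,\lambda}(w)=(\phi_x(w))_{1\le|x|\le k}$. We write $u\sim_k v$ if $\Phi_{k,\lambda}(u)=\Phi_{k,\lambda}(v)$, and call this a *collision* if $u\ne v$. The least $k$ for which $\Phi_{k,\lambda}$ is injective on $\Sigma^*$ is denoted $k^*(\lambda)$.

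Since $\phi_a(w)=\lambda N_a(w)$, the map $\Phi_{2,\lambda}$ is the **gapWeighted**+ map with $p=2$ of Clark et al. (2011). The map $\Phi_{1,\lambda}$ is never injective.

Injectivity does not depend on the alphabet. A binary collision remains a collision over any larger alphabet. Conversely, given a collision $u,v$, choose a letter-to-letter map $\pi$ onto $\{a,b\}$ with $\pi(u)\neq\pi(v)$. These two strings collide, because $\phi_y(\pi(w))=\sum_{\pi(x)=y}\phi_x(w)$.

Our main interest is in $\lambda\in(0,1)$. In Sects. 3.1 and 4 we allow any complex $\lambda\notin\{0,1\}$, as the proofs are the same.

### 2.2 Polynomials of height one

A polynomial has *height one* if it is non-zero and its coefficients lie in $\{-1,0,1\}$. Every non-zero root of such a polynomial is an algebraic unit.

**Definition 2** For $\lambda\in(0,1)$, let $m(\lambda)$ be the largest $m\ge0$ such that some polynomial of height one vanishes to order at least $m$ at both $\lambda$ and $1/\lambda$.

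The next lemma shows that this is finite. Bounds of this kind are known (Beaucoup et al. 1998; Borwein et al. 1999), and we give a proof to obtain an explicit constant.

**Lemma 3** *A polynomial of height one has no zero in $(0,1/2]$, and a zero at $\lambda\in(0,1)$ has multiplicity less than $3/(1-\lambda)$.*

*Proof* After dividing by a power of $z$, we may assume that the polynomial $D$ has $|D(0)|=1$. For $|z|\le1/2$ its other terms have total modulus less than $1$, which proves the first claim.

Put $f(t)=D(t/(2-t))$. If $|t|=1$, $t\neq1$ and $z=t/(2-t)$, then $1-|z|^2=2|1-t|^2/|2-t|^2$. Hence
$$|f(t)|\le\frac1{1-|z|}\le\frac2{1-|z|^2}=\frac{|2-t|^2}{|1-t|^2}.$$
The mean of $\ln|f|$ on the unit circle is therefore at most $\ln4$. A zero of $D$ of multiplicity $m$ at $\lambda$ gives one of $f$ at $t_0=2\lambda/(1+\lambda)$. By Jensen's formula, $m\ln(1/t_0)\le\ln 4$. Finally, $\ln(1/t_0)\ge1-t_0>(1-\lambda)/2$ and $2\ln4<3$. □

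If an algebraic number $\lambda$ has minimal polynomial $c\prod_\alpha(z-\alpha)$ over $\mathbb Z$, its *Mahler measure* is
$$M(\lambda)=|c|\prod_\alpha\max(1,|\alpha|).$$
Suppose $\lambda\neq0$. If $M(\lambda)<2$ then $\lambda$ is a unit, and by Kronecker's theorem $M(\lambda)=1$ only for roots of unity. *Lehmer's conjecture* asserts that the other values of $M$ are bounded away from $1$. The smallest one known is $M(\tau)=\tau=1.17628\ldots$, where $\tau$ is the largest real root of the irreducible polynomial
$$z^{10}+z^9-z^7-z^6-z^5-z^4-z^3+z+1$$
found by Lehmer (1933). Note that $1/\tau$ is a conjugate of $\tau$.

We also need a standard counting estimate.

**Lemma 4** *Fix a non-zero algebraic integer $\lambda$ and a constant $c\geq 0$. Let $f$ range over the integer polynomials of degree at most $n$ whose coefficients have absolute sum at most $n^c$. Then $f(\lambda)$ takes at most $n^{O(1)}M(\lambda)^n$ values as $n\to\infty$.*

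*Proof* For each conjugate $\alpha$ of $\lambda$ we have $|f(\alpha)|\le R_\alpha$, where $R_\alpha=n^c\max(1,|\alpha|)^n$. For real $\alpha$, cut this range into $O(R_\alpha)$ cells of diameter less than $1$. For each pair of complex conjugates, cut the disc into $O(R_\alpha^2)$ such cells. If two polynomials fall in the same cell for every $\alpha$, their difference at $\lambda$ is an algebraic integer whose norm has modulus less than $1$, so it is zero. The number of values is thus $O(\prod_\alpha R_\alpha)$. □

## 3 Injectivity

### 3.1 Boundary features

Throughout this subsection $k\ge2$. For $w\in\Sigma^n$ and $x\in\Sigma^r$ with $r\ge1$, define
$$P_x(w)=\sum_{\mathbf i}\lambda^{i_r},\qquad S_x(w)=\sum_{\mathbf i}\lambda^{\,n-i_1+1}=P_{x^R}(w^R),$$
again summed over the occurrences of $x$. We write $u\approx_k v$ if $|u|=|v|$ and the two strings agree in $P_x$ and $S_x$ for all $1\le|x|\le k-1$.

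Splitting an occurrence in $uv$ at the end of $u$ gives
$$\phi_x(uv)=\phi_x(u)+\phi_x(v)+\sum_{\substack{x=yy'\\ y,y'\ne\epsilon}}S_y(u)P_{y'}(v),\tag{1}$$
$$P_x(uv)=P_x(u)+\lambda^{|u|}\sum_{\substack{x=yy'\\ y'\ne\epsilon}}N_y(u)P_{y'}(v).\tag{2}$$

**Lemma 5**

(a) *If $u\sim_k v$, then $u\approx_k v$.*

(b) *If $u\sim_k u'$ and $v\sim_k v'$, then $uv\sim_k u'v'$.*

(c) *If $u\approx_k v$, then $uv\sim_k vu$.*

*In particular, $\Phi_{k,\lambda}$ has a collision if and only if $u\approx_k v$ for some $u\ne v$.*

*Proof* The length is determined by $\sum_c\phi_c(w)=\lambda|w|$. Extending an occurrence of $x$ by one position on the left gives
$$\sum_{c\in\Sigma}\phi_{cx}(w)=\sum_{\mathbf i}\sum_{j=1}^{i_1-1}\lambda^{\,i_r-j+1}=\frac{\lambda}{1-\lambda}\bigl(\phi_x(w)-P_x(w)\bigr).$$
So $\Phi_{k,\lambda}(w)$ determines $P_x(w)$ for $1\le|x|\le k-1$. By symmetry it determines $S_x(w)$, which proves (a).

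For $|x|\le k$, the sum in (1) involves only strings $y,y'$ of length at most $k-1$. Thus (b) follows from (a). If $u\approx_k v$, the right-hand side of (1) is unchanged when $u$ and $v$ are exchanged, which proves (c). For the last statement, note that $uv\neq vu$ when $u$ and $v$ are distinct and have the same length. □

We now pass from collisions to zeros. For a letter $c$, let $W_{w,c}(z)=\sum_{i:\,w_i=c}z^{i-1}$.

**Proposition 6** *If $u\sim_k v$, then for every letter $c$ the polynomial $D=W_{u,c}-W_{v,c}$ vanishes to order at least $k-1$ at both $\lambda$ and $1/\lambda$. If $u\ne v$, then $D$ has height one for some $c$.*

*Proof* For $0\le r\le k-2$ we have
$$\sum_{y\in\Sigma^r}P_{yc}(w)=\sum_{i:\,w_i=c}\binom{i-1}{r}\lambda^i=\frac{\lambda^{r+1}}{r!}\,W_{w,c}^{(r)}(\lambda).$$
By Lemma 5(a), $D^{(r)}(\lambda)=0$ for these $r$. Let $n$ be the common length of $u$ and $v$. The same argument applied to $u^R$ and $v^R$ shows that $z^{n-1}D(1/z)$ vanishes to order at least $k-1$ at $\lambda$. For the last statement, take $c=u_i$ at a position where $u_i\ne v_i$. □

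For $k\geq3$ this proof uses only a few sums of the exponentially many boundary features. Nevertheless the zeros it produces are enough to construct a collision, once we pass to a root of the decay factor.

**Proposition 7** *Let $\ell\ge2^{k-2}$ be an integer and put $\mu=\lambda^\ell$. If a polynomial of height one vanishes to order at least $k-1$ at both $\mu$ and $1/\mu$, then $\Phi_{k,\lambda}$ is not injective.*

*Proof* Define $s_0=a$, $t_0=b$, $s_{j+1}=s_jt_j$ and $t_{j+1}=t_js_j$. The strings $s_j,t_j$ are distinct and have length $2^j$. The identity $N_x(uv)=\sum_{x=yy'}N_y(u)N_{y'}(v)$ shows by induction that $N_x(s_j)=N_x(t_j)$ for $|x|\le j$. Appending a common suffix to $s_{k-2}$ and $t_{k-2}$, we obtain distinct blocks $\beta_0,\beta_1$ of length $\ell$ with
$$N_y(\beta_0)=N_y(\beta_1)\qquad(|y|\le k-2).\tag{3}$$

Write the given polynomial as $D(z)=\sum_{j=0}^{d}(e_j-f_j)z^j$ with $e_j,f_j\in\{0,1\}$. Put
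$$u=\beta_{e_0}\cdots\beta_{e_d},\qquad v=\beta_{f_0}\cdots\beta_{f_d}.$$
These strings are distinct and have the same length. By Lemma 5 it suffices to show that $u\approx_k v$.

Let $\mathbf P(w)=(P_x(w))_{1\le|x|\le k-1}$, and define a linear map $U$ on such vectors by
$$(U\mathbf p)_x=\sum_{x=yy',\ y'\ne\epsilon}N_y(\beta_0)\,\mathbf p_{y'}.$$
By (2) and (3), $\mathbf P(\beta w)=\mathbf P(\beta)+\mu U\mathbf P(w)$ for either block $\beta$. Iterating gives $\mathbf P(u)=\sum_j(\mu U)^j\mathbf P(\beta_{e_j})$, and similarly for $v$. Hence
$$\mathbf P(u)-\mathbf P(v)=D(\mu U)\bigl(\mathbf P(\beta_1)-\mathbf P(\beta_0)\bigr).$$
The coordinate $x$ of $(U-I)\mathbf p$ involves only coordinates of $\mathbf p$ indexed by strings shorter than $x$. Therefore $(U-I)^{k-1}=0$. Since $(z-\mu)^{k-1}$ divides $D$, we get $D(\mu U)=0$, and so $\mathbf P(u)=\mathbf P(v)$.

The strings $u^R$ and $v^R$ arise in the same way from the blocks $\beta_0^R,\beta_1^R$ and the polynomial $z^dD(1/z)$. These blocks also satisfy (3), and this polynomial also vanishes to order at least $k-1$ at $\mu$. Thus $\mathbf P(u^R)=\mathbf P(v^R)$, which is the required equality of the features $S_x$. □

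### 3.2 The kernel of order two

When $k=2$ we may take $\ell=1$, and the two propositions are converses of each other.

**Theorem 8** *Let $\lambda\in(0,1)$. The **gapWeighted**+ map $\Phi_{2,\lambda}$ is injective if and only if no polynomial of height one vanishes at both $\lambda$ and $1/\lambda$.*

*Proof* Apply Proposition 6 with $k=2$, and Proposition 7 with $k=2$ and $\ell=1$. □

We call $\lambda\in(0,1)$ *exceptional* if $\Phi_{2,\lambda}$ is not injective.

*Example 9* Suppose $1-\lambda-\lambda^2-\lambda^3+\lambda^4=0$. Then $\lambda+\lambda^5=\lambda^2+\lambda^3+\lambda^4$, so the palindromes $u=abbba$ and $v=baaab$ satisfy $u\approx_2v$. The collision $uv\sim_2vu$ is the one given in the introduction.

*Example 10* A zero at $\lambda$ alone is not enough. The number $\lambda=(\sqrt5-1)/2$ is a root of $1-z-z^2$, but it is not exceptional. Indeed, a polynomial $D$ of height one that vanishes at $\lambda$ and $1/\lambda$ also vanishes at $-\lambda$, the conjugate of $1/\lambda$. Writing $D(z)=D_0(z^2)+zD_1(z^2)$, we find that $D_0$ and $D_1$ both vanish at $\lambda^2<1/2$. This contradicts Lemma 3.

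**Corollary 11** *Every exceptional value is an algebraic unit greater than $1/2$, and the exceptional values are dense in $[1/2,1]$.*

*Proof* The first claim follows from Theorem 8 and Lemma 3. For the second, fix $\lambda_0\in(1/2,1)$ and take the greedy expansion $1=\sum_{i\ge1}d_i\lambda_0^i$, with $d_i\in\{0,1\}$. The function $f(z)=1-\sum_i d_iz^i$ is strictly decreasing on $(0,1)$ and changes sign at $\lambda_0$. Let $f_N$ be its truncation at degree $N$, and put
$$D_N(z)=f_N(z)+z^{2N+1}f_N(1/z).$$
The two summands use disjoint sets of exponents, so $D_N$ has height one. It satisfies $D_N(z)=z^{2N+1}D_N(1/z)$, so its zeros in $(0,1)$ are exceptional. As $D_N\to f$ pointwise on $(0,1)$, any neighbourhood of $\lambda_0$ contains such a zero for large $N$. □

It follows that transcendence alone guarantees no bound on the numerical precision needed to distinguish strings.

**Corollary 12** *Let $g:\mathbb N\to(0,\infty)$ be any function. There is a dense set of transcendental $\lambda\in(1/2,1)$ such that, for infinitely many $n$, two distinct strings of length $n$ have images under $\Phi_{2,\lambda}$ at distance less than $g(n)$.*

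*Proof* Let $V_N$ be the set of $\lambda\in(1/2,1)$ for which such a pair exists at some length $n\ge N$. This set is open. It contains every exceptional value, since collisions can be lengthened by Lemma 5(b), and so it is dense. By Baire's theorem, $\bigcap_NV_N$ remains dense after the countably many algebraic numbers are removed. □

### 3.3 Higher orders

Every exceptional value can be repaired by increasing the order, and the worst-case cost of doing so is determined by $m$.

**Theorem 13**

(a) *For every $\lambda\in(0,1)$,*
$$k^*(\lambda)\le m(\lambda)+2<2+\frac3{1-\lambda}.$$

(b) *For every $\mu\in(0,1)$ and every integer $\ell\ge2^{m(\mu)-1}$, we have $k^*(\mu^{1/\ell})\ge m(\mu)+2$.*

*Consequently, with both sides possibly infinite,*
$$\sup_{0<\lambda<1}k^*(\lambda)=2+\sup_{0<\lambda<1}m(\lambda).$$

*Proof* By Proposition 6, a collision at order $k\geq2$ implies $m(\lambda)\ge k-1$. Together with Lemma 3, this gives (a). Part (b) is immediate if $m(\mu)=0$. Otherwise it is Proposition 7 with $k=m(\mu)+1$. □

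**Corollary 14** *For every integer $\ell\ge8$, the map of order five is not injective at $\lambda=\tau^{-1/\ell}$. One such value is $\tau^{-1/8}=0.9799\ldots$.*

*Proof* We use the classical pigeonhole construction of multiple zeros (see Bombieri and Vaaler 1987). There are $2^n$ polynomials $W$ of degree less than $n$ with coefficients in $\{0,1\}$. By Lemma 4, the tuple $(W(\tau),W'(\tau),W''(\tau),W'''(\tau))$ takes at most $n^{O(1)}\tau^{4n}$ values. Since $\tau^4<1.92$, two tuples coincide for large $n$. The difference of the two polynomials has height one and vanishes to order at least four at $\tau$, and hence also at its conjugate $1/\tau$. Now apply Proposition 7 with $k=5$. □

If the length of the strings is bounded, a small order works for all decay factors at once. This contrasts with $\lambda=1$, where order $\exp(\Omega(\sqrt{\ln n}))$ is necessary for strings of length $n$ (Dudík and Schulman 2003).

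**Corollary 15** *There is an absolute constant $C$ such that, for $n\ge2$ and $k\ge C(\ln n)^4$, the map $\Phi_{k,\lambda}$ is injective on the strings of length at most $n$ for every $\lambda\in(0,1)$.*

*Proof* Suppose there is a collision. Proposition 6 gives a polynomial $D$ of height one and degree less than $n$, divisible by the $(k-1)$th power of the minimal polynomial of $\lambda$. Landau's inequality bounds the Mahler measure of a polynomial by the Euclidean norm of its coefficients, so $M(\lambda)^{k-1}\le\sqrt n$. By Dobrowolski (1979), a non-zero algebraic integer of degree $d$ that is not a root of unity has $\ln M\ge c/(\ln 3d)^3$, for an absolute $c>0$. Here $d<n$, so $k-1\le(\ln n)(\ln3n)^3/(2c)$. □

## 4 Ambiguity

A single collision affects almost all long strings. If $u\sim_kv$ is a collision of length $\ell$, then by Lemma 5(b) every string containing $u$ as a contiguous block shares its image with another string. The proportion of strings of length $n$ determined by their images is therefore at most $(1-|\Sigma|^{-\ell})^{\lfloor n/\ell\rfloor}$. A more informative measure is the number of strings that can share one image. In this section $\Sigma=\{a,b\}$ and $k\ge2$.

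**Definition 16** Let $a_n$ be the size of the largest $\sim_k$-class in $\Sigma^n$. The *ambiguity* of $\Phi_{k,\lambda}$ is
$$A_k(\lambda)=\lim_{n\to\infty}\frac{\log_2a_n}{n}.$$

Lemma 5(b) gives $a_{n+n'}\ge a_na_{n'}$, so the limit exists and equals the supremum. Thus $0\le A_k(\lambda)\le1$, and $A_k(\lambda)=0$ exactly when the map is injective. The ambiguity is the number of extra bits per symbol needed, in the worst case, to recover a string from its image.

### 4.1 Bounds in terms of Mahler measure

By Proposition 6, $A_k(\lambda)=0$ unless $\lambda$ is an algebraic unit. Let $H$ denote the binary entropy function.

**Theorem 17** *Let $\lambda$ be an algebraic unit that is not a root of unity, and put $M=M(\lambda)$. Then*
$$A_k(\lambda)\ge1-2^{k+1}\log_2M.$$
*If $M^{2(k-1)}\ge8$, then also*
$$A_k(\lambda)\le H\bigl(4M^{-2(k-1)}\bigr).$$

*Proof* There are fewer than $2^{k+1}$ features. On $\Sigma^n$ each is a polynomial in $\lambda$ of degree at most $n$, with non-negative integer coefficients of sum at most $n^k$. By Lemma 4, the $2^n$ strings have at most $n^{O(1)}M^{2^{k+1}n}$ images. This gives the lower bound.

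For the upper bound, put $R=M^{k-1}$ and
$$B(z)=\prod_{\alpha}\left(\frac{z-\alpha}{1-\bar\alpha z}\right)^{k-1},$$
where $\alpha$ ranges over the conjugates of $\lambda$ with $|\alpha|<1$. Then $|B|=1$ on the unit circle. Since $\lambda$ is a unit, the moduli of all its conjugates have product $1$, and so $|B(0)|=1/R$.

Let $C\subseteq\Sigma^n$ be a $\sim_k$-class and fix $v\in C$. For $w\in C$, the integer polynomial $W_{w,a}-W_{v,a}$ vanishes to order at least $k-1$ at $\lambda$ by Proposition 6, and hence at every conjugate. Therefore
$$G_w(z)=\frac{W_{w,a}(z)-W_{v,a}(z)}{B(z)}=\sum_{j\ge0}g_j(w)z^j$$
is a polynomial. By Parseval's identity,
$$\sum_j|g_j(w)|^2\le n.\tag{4}$$

Suppose $w,w'\in C$ first differ at position $j+1$. Then the expansion of $G_w-G_{w'}=(W_{w,a}-W_{w',a})/B$ begins with $\pm z^j/B(0)$. This has two consequences. For members of $C$, the coefficient $g_j(w)$ depends only on the first $j+1$ letters of $w$. Moreover, if $|p|=j$ and both $pa$ and $pb$ are prefixes of members of $C$, then the two corresponding values of $g_j$ are at distance $R$.

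For each such $p$, mark exactly one of $pa$ and $pb$, choosing one for which $|g_j|\ge R/2$. Let $J(w)$ be the set of lengths of the marked prefixes of $w$. By (4), $|J(w)|\le4n/R^2$.

The set $J(w)$ determines $w$ within $C$. Reading from the left, either only one next letter is possible, or $J(w)$ says whether the marked one is taken. Since $4/R^2\le1/2$,
$$|C|\le\sum_{i\le4n/R^2}\binom ni\le2^{nH(4/R^2)}.$$
This gives the upper bound. □

*Example 18* The ambiguity can be large. Take $\lambda=1/\tau=0.8501\ldots$. By Lemma 4 there is a set $C\subseteq\Sigma^n$ of size at least $(2/\tau)^n n^{-O(1)}$ on which $W_{w,a}(\lambda)$ is constant. By conjugation, $W_{w,a}(1/\lambda)$ is also constant on $C$, so its members are all $\approx_2$-equivalent.

Concatenate $j$ copies of each member of $C$. By Lemma 5(b) and (c), all orderings have the same image, and there are $|C|^{j|C|-o(j)}$ distinct ones. Letting $j$ and then $n$ tend to infinity gives
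$$A_2(1/\tau)\ge1-\log_2\tau>0.76.$$

### 4.2 Uniformity in the decay factor

We can now say when the ambiguity can be made small by choosing the order alone.

**Theorem 19** *Let $\Lambda$ be a non-empty set of non-zero complex numbers containing no root of unity.*

(a) *If there is $M_0>1$ with $M(\lambda)\ge M_0$ for all algebraic $\lambda\in\Lambda$, then $\sup_{\lambda\in\Lambda}A_k(\lambda)=O(kM_0^{-2k})$ as $k\to\infty$.*

(b) *Otherwise, $\sup_{\lambda\in\Lambda}A_k(\lambda)=1$ for every $k\geq2$.*

*In particular, $\sup_{0<\lambda<1}A_k(\lambda)\to0$ if and only if Lehmer's conjecture holds for real algebraic numbers.*

*Proof* In case (a), only units contribute to the supremum. Once $M_0^{2(k-1)}\ge8$, Theorem 17 bounds it by $H(4M_0^{-2(k-1)})$, which is $O(kM_0^{-2k})$.

In case (b), $\Lambda$ contains algebraic numbers whose measures tend to $1$. They are eventually units, and the lower bound of Theorem 17 tends to $1$.

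For the last statement, $M$ is invariant under $\lambda\mapsto-\lambda$ and $\lambda\mapsto1/\lambda$. So every real algebraic number other than $0,\pm1$ has the same measure as one in $(0,1)$. □

Taking $\Lambda$ to be all non-zero complex numbers other than roots of unity gives a statement equivalent to the full conjecture.

## 5 Learnability

We return to $\lambda\in(0,1)$. For a language $L$, let $\hat L$ be the set of strings whose images lie in the affine hull of $\Phi_{k,\lambda}(L)$. The feature space has finite dimension, so $L$ is *planar* exactly when $L=\hat L$. On any enumeration of $L$, the SPAN learner of Clark et al. (2011), which conjectures the affine hull of its data, converges to $\hat L$.

Let $\Delta$ be an alphabet of $q\ge2$ letters, let $\bar\Delta$ be a disjoint copy, and put $\Sigma=\Delta\cup\bar\Delta$. Cross-serial dependencies are modelled by
$$L=\{v\bar v\mid v\in\Delta^*\},$$
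in which a sequence of nouns is followed by the matching sequence of verbs. For $q=4$ this is the language **CrossDepDA** of that paper.

**Theorem 20** *Let $\lambda\in(0,1)$ and $k\ge2$. Then*
$$\hat L=\{u\bar v\mid u,v\in\Delta^*,\ u\sim_kv\}.$$
*Hence $L$ is planar if and only if $k\ge k^*(\lambda)$. If $k<k^*(\lambda)$, then $L$ is not the preimage of any subset of the feature space, and only an exponentially small fraction of the strings of length $2n$ in $\hat L$ belong to $L$.*

*Proof* The strings of $L$ satisfy the linear equations $\phi_{\bar c d}=0$ for $c,d\in\Delta$, and $\phi_x=\phi_{\bar x}$ for $x\in\Delta^*$ with $1\le|x|\le k$. The strings of $\hat L$ therefore satisfy them too. Since $\lambda>0$, the first equations force the form $u\bar v$, and the second then say that $u\sim_kv$. Conversely, if $u\sim_kv$, then $u\bar v\sim_ku\bar u$ by Lemma 5(b), so $u\bar v\in\hat L$.

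Suppose there is a collision $u,v$ of length $\ell$. Then $u\bar v\notin L$ has the same image as $u\bar u\in L$, so $L$ is not a preimage. There are at least $q^\ell+2$ ordered pairs of equivalent strings of length $\ell$. Concatenating such pairs shows that $\hat L$ has at least $q^n(1+2q^{-\ell})^{\lfloor n/\ell\rfloor}$ strings of length $2n$, whereas $L$ has $q^n$. □

## 6 Discussion

The experiments of Clark et al. (2011) use $\lambda=1/2$. By Corollary 11 this is the right endpoint of the only interval of decay factors on which the kernel of order two is always injective. Every open interval in $(1/2,1)$ contains values at which their motivating language cannot be represented. These values are irrational, but the features are continuous in $\lambda$, so rounding an exceptional value turns a given collision into a near collision.

The collisions we construct agree on all features of length at most $k$. They are therefore also collisions for the kernel of Lodhi et al. (2002), which uses length exactly $k$, for its normalised version, and for any weighted sum of lengths up to $k$ with the same decay factor. The positive results use all lengths up to $k$, and we make no such claim for a single length.

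We have not decided whether one order is injective for every $\lambda\in(0,1)$. By Corollary 14 such an order would be at least six, and by Theorem 19 its existence would prove Lehmer's conjecture for real algebraic numbers. By Theorem 13, its non-existence would give polynomials of height one with zeros of unbounded multiplicity off the unit circle. As far as we know, either conclusion would settle an open problem.

### 6.1 Related work

Repeated non-cyclotomic factors of polynomials of height one have been studied for their own sake, and their connection with small Mahler measure is well known (Bombieri and Vaaler 1987; Mossinghoff 2003; El Otmani et al. 2026). Proposition 7 converts any explicit height one multiple of a power of Lehmer's polynomial into an explicit collision.

Amin et al. (2025) study stronger requirements on sequence kernels, including the ability to distinguish all distributions. The question considered here concerns individual strings in a feature space of fixed finite dimension.

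## 7 Conclusion

We have determined exactly which decay factors in $(0,1)$ make the gap-weighted kernel of order two injective, and shown that each of the others becomes injective at a finite order. The same threshold decides whether the cross-serial language can be learned as a hyperplane. A guarantee that the ambiguity tends to zero with the order, uniformly in the decay factor, is equivalent to Lehmer's conjecture for real algebraic numbers.
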